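# SHARP ALMOST SURE RATES IN MONOTONE PERCENTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

Let independent observations be taken at points $t_1,t_2,\dots$ of $[0,1]$, from distribution functions whose $p$th percentile $\xi(\cdot)$ is nondecreasing and Lipschitz and which grow linearly near that percentile. The estimator of Casady and Cryer (1976) is studied at a fixed interior point. When the observation points have a positive lower density down to the scale $n^{-1/3}$, the worst almost sure error has order $(\log n/n)^{1/3}$. Thus the cube root law of the iterated logarithm can fail, although its upper half holds at almost every point. Best constants are found for both rates and for the transition between them. For an arbitrary sequence of distinct observation points, a series test decides whether a given nonincreasing rate, slower than $n^{-1/2}$, holds in all such models. The answer depends on the order in which the points are observed.

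*AMS subject classifications.* Primary 62G05; Secondary 60F15.

*Key words and phrases.* Isotonic quantiles, law of the iterated logarithm, fixed design, series test.

## 1. Introduction

Fix $0<p<1$ and put $q=1-p$. To each $u\in[0,1]$ attach a distribution function $F_u$, and assume that $\xi(u)=\inf\{x:F_u(x)\ge p\}$ is nondecreasing. Independent variables $Y_j$ with distribution functions $F_{t_j}$ are observed at nonrandom points $t_j\in[0,1]$. At an observation point, the estimator of Casady and Cryer (1976) is

$$\hat\xi_n(t_i)=\max_{r\le t_i}\min_{s\ge t_i}Z_n[r,s]=\min_{s\ge t_i}\max_{r\le t_i}Z_n[r,s],$$

where $Z_n[r,s]$ is the sample $p$th percentile of $\{Y_j:j\le n,\ r\le t_j\le s\}$. Our results hold for every measurable monotone extension to the other points.

Write $N_n(J)=\#\{j\le n:t_j\in J\}$. Theorem 2.7 of Casady and Cryer concerns a Lipschitz $\xi$ and observation points for which, when $n$ is large,

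$$N_n(J)\ge\beta n|J|\quad\text{for all intervals }J\subset(0,1)\text{ longer than }\ell_n, \tag{1.1}$$

with $\ell_n$ a multiple of a negative power of $n$. Their proof gives the almost sure rate $(\log\log n/n)^{1/4}$ at each interior point. Makowski (1973) had obtained iterated logarithm rates for mean regression. In the consistency theory of Hanson, Pledger and Wright (1973), almost sure statements already ask more of the observation points than statements in probability.

Later work established $1/3$ as the natural exponent. Wright (1984) found the limiting distribution of $\hat\xi_n(t)$. For stochastically ordered Lipschitz families, under conditions like (1.1), Mösching and Dümbgen (2020) obtained the rates $n^{-1/3}$ at a point and $(\log n/n)^{1/3}$ uniformly, both in probability. The closest almost sure result is that of Dümbgen, Wellner and Wolff (2016). For Grenander's estimator from an i.i.d. sample with decreasing density $f$, they proved

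$$\limsup_n\,(n/\log\log n)^{1/3}(\hat f_n(t)-f(t))=|6f(t)f'(t)|^{1/3}\quad\text{a.s.},$$

provided $f(t)>0$, $f'(t)<0$ and $f'$ is continuous near $t$.

These results suggest the rate $(\log\log n/n)^{1/3}$ under (1.1). In Section 2 we show that this is false, and we find what is true. Let $\ell_n=O(n^{-1/3})$, let $L$ be a Lipschitz constant for $\xi$, and let $\alpha$ be a lower bound for the slopes of the $F_{t_j}$ at their percentiles, in the sense of Corollary 2.5. Then, almost surely,

$$\limsup_n\Big(\frac n{\log n}\Big)^{1/3}|\hat\xi_n(t)-\xi(t)|\le\Big(\frac{pqL}{3\beta\alpha^2}\Big)^{1/3}$$

at any given $t\in(0,1)$, while at almost every given $t$

$$\limsup_n\Big(\frac n{\log\log n}\Big)^{1/3}|\hat\xi_n(t)-\xi(t)|\le\Big(\frac{6pqL}{\beta\alpha^2}\Big)^{1/3}.$$

Neither numerical factor can be lowered. An upper bound of order $(\log n/n)^{1/3}$ is easily obtained from a union bound. What is new in the first statement is its constant, and the fact that the logarithm can be incurred at a single fixed point. Theorem 2.4 interpolates between the two bounds according to how heavily the observation points crowd near $t$, and Theorem 2.8 gives sequences that attain it.

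Section 2 then drops (1.1) altogether. Theorem 2.10 gives a series condition for a prescribed nonincreasing rate $\varepsilon_n$. For distinct observation points and $n\varepsilon_n^2\to\infty$, it characterizes the rates that hold, up to a constant factor, for all Lipschitz $\xi$. Section 3 applies the results to random observation points.

## 2. The main results

Fix $t\in(0,1)$ and put $\Delta_u(x)=(F_u(\xi(u)+x)-p)/x$. Throughout we assume that, for some positive constants $\alpha_1,\alpha_2,\delta$,

$$\alpha_1\le\Delta_{t_j}(x)\le\alpha_2\qquad(j\ge1,\ 0<|x|\le\delta). \tag{2.1}$$

By Taylor's formula this follows from the density conditions of Casady and Cryer.

Given a level $y$, let $X_j=p-1\{Y_j\le y\}$ and $S_n(J)=\sum_{j\le n,\,t_j\in J}X_j$, and define

$$U_n=\max_{r\le t}S_n[r,t)\ge0,\qquad R_n=\min\Big(0,\ \min_{s\ge t}S_n[t,s]\Big).$$

The sequences $(U_n)$ and $(R_n)$ are independent. For a nonempty sample, $Z_n[r,s]>y$ is equivalent to $S_n[r,s]>0$. Consequently

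$$\{U_n+R_n>0\}\subset\{\hat\xi_n(t)>y\}\subset\{U_n+R_n\ge0\}. \tag{2.2}$$

For the first inclusion, use the max–min formula at the largest observation point below $t$, which exists because $U_n>0$. For the second, use it at the smallest observation point in $[t,1]$; if there is none, $R_n=0$.

The min–max formula gives the same inclusions for $\{\hat\xi_n(t)\le y\}$, with left and right interchanged and $X_j$ replaced by $-X_j$. Every argument below therefore has a mirror image, and we treat only upward deviations.

If $v>pq$, then for all sufficiently small $\lambda,\mu\ge0$,

$$EX_j\le-\mu\quad\text{implies}\quad Ee^{\lambda X_j}\le\exp(-\lambda\mu+v\lambda^2/2). \tag{2.3}$$

Indeed, by monotonicity we may take $EX_j=-\mu$, and then the second derivative of the cumulant generating function is close to $pq$.

The first lemma is the basic estimate. Its right side counts the observations that are among the nearest left neighbors of $t$ at the time they are taken.

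**LEMMA 2.1.** *Let $v>pq$ and $\frac12\le\theta<1$. There are positive constants $\mu_0,c_1,C_1$, depending only on $p,v,\theta$, with the following property. Suppose that $0<\mu\le\mu_0$ and that $EX_j\le-\mu$ whenever $t_j<t$. Then, with $\lambda=2\theta\mu/v$, every finite interval $I$ of positive integers satisfies*

$$E\exp\Big(\lambda\max_{n\in I}U_n\Big)\le C_1\Big(1+\mu^2\sum_{n\in I,\ t_n<t}\exp\{-c_1\mu^2N_n[t_n,t)\}\Big).$$

**PROOF.** Since $U_n$ increases with each $X_j$, we may assume that $EX_j=-\mu$ for $t_j<t$. Put $g=\theta^{-1/3}$. For an integer $b\ge0$ let $k=g^b\mu^{-2}$ and $d=(g-1)k$. Call $n\in I$ *marked* if $t_n<t$ and $N_n[t_n,t)\le k$, and let $\nu_b$ be the number of marked times. Cut $I$ into at most $1+\nu_b/d$ consecutive stretches, each containing at most $d$ marked times after its first time.

Consider a stretch with first time $n_0$. Take the largest set of the form $\{j\le n_0:t_j\in[r,t)\}$ with at most $k$ elements, and add the later marked times of the stretch. The resulting set $\mathcal P$ has at most $gk$ elements. If $n$ is in the stretch and $N_n[r,t)\le k$, then $\{j\le n:t_j\in[r,t)\}\subset\mathcal P$, because each member $j>n_0$ satisfies $N_j[t_j,t)\le N_n[r,t)\le k$.

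Let $M(n,r)$ be the sum of $X_j+\mu$ over those $j\in\mathcal P$ with $j\le n$ and $t_j\ge r$. The process $\max_r e^{\lambda M(n,r)/2}$ is a submartingale in $n$. As in Cairoli (1970), apply Doob's $L^2$ inequality first in $n$ and then in $r$. By (2.3),

$$E\max_{n,r}e^{\lambda M(n,r)}\le16\exp(gk\,v\lambda^2/2)=16\exp(\lambda\mu k/g^2).$$

Now restrict attention to pairs $(n,r)$ with $k/g<N_n[r,t)\le k$, restore the means, and add over the stretches. The expected maximum of $e^{\lambda S_n[r,t)}$ over these pairs is at most

$$16(1+\nu_b/d)\exp\{-\lambda\mu k(g^{-1}-g^{-2})\}=16(1+\nu_b/d)\exp(-2c_1g^b),$$

where $c_1=\theta(g^{-1}-g^{-2})/v$. For $b=0$ we may include all pairs with $N_n[r,t)\le k$, at the cost of a factor $e^{2/v}$. Finally, $1/d\le\mu^2/(g-1)$, and $\nu_b\exp(-c_1g^b)$ is at most the sum in the statement. Summation over $b$ completes the proof. ∎

To the right of $t$ we test against a monotone weight. This device also appears in the variational lemma of Dümbgen, Wellner and Wolff (2016).

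**LEMMA 2.2.** *Let $w\ge0$ be nonincreasing on $[t,1]$, let $\phi\ge0$, and suppose that $Ee^{w(t_j)X_j}\le e^{-\phi(t_j)}$ whenever $t_j\ge t$. If $I$ is a finite interval of positive integers with least element $m$, then*

$$P\{U_n+R_n\ge0\text{ for some }n\in I\}\le E\exp\Big(w(t)\max_{n\in I}U_n\Big)\exp\Big(-\sum_{j\le m,\ t_j\ge t}\phi(t_j)\Big).$$

**PROOF.** Summation by parts gives $\sum_{j\le n,\,t_j\ge t}w(t_j)X_j\ge w(t)R_n$. The exponential of the left side is a nonnegative supermartingale independent of $(U_n)$. Condition on $(U_n)$ and apply the maximal inequality from time $m$ onward. ∎

**DEFINITION 2.3.** The *crowding* at $t$ is

$$Q_n=Q_n(t)=1+n^{-2/3}\sum_{j\le n}\exp(-n^{1/3}|t_j-t|).$$

For $A\ge0$ and $B>0$, and for $n\ge3$, put

$$\Lambda(A,B)=\min_{0<a\le1}\frac{3aA+6B}{1-(1-a)^3},\qquad\Lambda_n=\Lambda(\log Q_n,\log\log n).$$

Always $1\le Q_n\le1+n^{1/3}$. The function $\Lambda$ is nondecreasing in each variable and homogeneous of degree one. Since $a\le1-(1-a)^3\le\min(3a,1)$,

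$$\max(A,6B)\le\Lambda(A,B)\le3A+6B,\qquad\Lambda(A+1,B)\le\Lambda(A,B)+3. \tag{2.4}$$

Taking $a$ small shows that $\Lambda(A,B)\sim A$ when $B/A\to0$. Differentiation shows that the minimizing $a$, which equals $1$ only if $A=0$, satisfies

$$A=(1-a)^2\Lambda(A,B),\qquad6B=(3a^2-2a^3)\Lambda(A,B). \tag{2.5}$$

Besides (2.1), the main theorem needs only the following local conditions, in which $\alpha,\beta,L$ are positive constants.

**(A)** $\liminf\Delta_u(x)\ge\alpha$ as $(u,x)\to(t,0)$, with $u$ running through the observation points.

**(B)** $\limsup_{u\to t}(\xi(u)-\xi(t))/(u-t)\le L$.

**(C)** For each $\beta'<\beta$ there are $c,h_0>0$ such that, for large $n$, both $N_n[t-h,t)$ and $N_n(t,t+h]$ are at least $\beta'nh$ whenever $cn^{-1/3}\le h\le h_0$.

Put $K=(pqL/(\beta\alpha^2))^{1/3}$.

**THEOREM 2.4.** *Under (2.1), (A), (B) and (C),*

$$P\Big\{\limsup_n\,(n/\Lambda_n)^{1/3}|\hat\xi_n(t)-\xi(t)|\le K\Big\}=1.$$

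**PROOF.** Fix $\frac12<\theta<1$, $v>pq$, $0<\alpha'<\alpha$, $0<\beta'<\beta$ and $L'>L$. Put $K'=(vL'/(\beta'\alpha'^2))^{1/3}$.

We first remove distant points. At the level $y=\xi(t)+n^{-1/3}$, every $j$ with $t_j<t$ has $EX_j\le-\alpha_1n^{-1/3}$. By (C) and the inequality of Hoeffding (1963), for large $n$,

$$P\{S_n[r,t)>0\text{ for some }r\le t-n^{-1/4}\}\le n\exp(-2\beta'\alpha_1^2n^{1/12}).$$

This is summable, and $X_j$ decreases as $y$ increases. Hence, almost surely for all large $n$, the observations with $t_j<t-n^{-1/4}$ do not affect $U_n$ at any level $y\ge\xi(t)+n^{-1/3}$.

Now let $m\le m^*\le2m$, $\log\log m\le\Gamma\le(\log m)^2$ and $0<a\le1$. Put

$$\varepsilon=K'(\Gamma/m)^{1/3},\qquad y=\xi(t)+\varepsilon,\qquad\mu=\alpha'\varepsilon,\qquad\chi=1-(1-a)^3.$$

Omit from all sums the observations with $t_j<t-m^{-1/4}$. Let $\mathcal E$ be the event that, after this omission, $U_n+R_n\ge0$ for some $n\in I=[m,m^*]$. We claim that for large $m$, uniformly in $m^*$, $\Gamma$ and $a$,

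$$\log P(\mathcal E)\le\frac a{2\theta}\log Q_{m^*}-\frac{\theta\chi\Gamma}6. \tag{2.6}$$

Let $\bar\mu(u)=\alpha'(\varepsilon-L'(u-t)^+)^+$. By (A) and (B), every retained $j$ with $\bar\mu(t_j)>0$ has $EX_j\le-\bar\mu(t_j)$. By (2.3), Lemma 2.2 applies with

$$w=\frac{\min(\bar\mu,a\mu)}v,\qquad\phi=w\bar\mu-\frac{vw^2}2=\frac{\bar\mu^2-((\bar\mu-a\mu)^+)^2}{2v}.$$

The function $\phi$ is nonincreasing, with $\phi(t)\le a\mu^2/v$. Also $N_m[t,t+h]\ge\beta'm(h-cm^{-1/3})$ for $0\le h\le h_0$. Integration by parts therefore gives

$$\sum_{j\le m,\ t_j\ge t}\phi(t_j)\ge\beta'm\int_t^1\phi(u)\,du-\beta'cm^{2/3}\phi(t)=\frac{\chi\Gamma}6-O(a\Gamma^{2/3}). \tag{2.7}$$

Next take a retained point $t_n=t-h<t$ with $n\in I$. If $h\ge cm^{-1/3}$, then

$$c_1\mu^2N_n[t_n,t)\ge c_1\beta'\mu^2mh\ge(m^*)^{1/3}h,$$

because $\Gamma\to\infty$. If $h<cm^{-1/3}$, then $(m^*)^{1/3}h$ is bounded. Thus the right side of Lemma 2.1 is $O(\Gamma^{2/3}Q_{m^*})$. With $\lambda=2\theta\mu/v$ we have $w(t)=\lambda a/(2\theta)\le\lambda$, so Jensen's inequality yields

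$$\log E\exp\Big(w(t)\max_{n\in I}U_n\Big)\le\frac a{2\theta}\log Q_{m^*}+O(a\log\Gamma).$$

Since $a\le\chi$, this and (2.7) prove (2.6).

Let $m_i=\lceil\theta^{-i}\rceil$ and $B=\log\log m_i$. Let $A$ range over those of $1,\theta^{-1},\theta^{-2},\dots$ that do not exceed $\log m_i$; there are $O(\log i)$ of them. For each $A$ let $m^*$ be the last $n\in[m_i,m_{i+1}]$ with $\log Q_n\le A$, if there is one. Apply (2.6) with $m=m_i$, $\Gamma=\theta^{-2}\Lambda(A,B)$ and the minimizing $a$. Since $\chi\Lambda(A,B)=3aA+6B$,

$$P(\mathcal E)\le e^{-B/\theta}=O(i^{-1/\theta}).$$

By the Borel–Cantelli lemma, only finitely many of these events occur.

For $n\in[m_i,m_{i+1}]$, use the least $A\ge\log Q_n$ in the list, so that $A\le1+\theta^{-1}\log Q_n$. By (2.2) and (2.4), almost surely for large $n$,

$$\hat\xi_n(t)-\xi(t)\le K'\{\theta^{-2}(\theta^{-1}\Lambda_n+3)/m_i\}^{1/3}.$$

The normalized upper limit is thus at most $\theta^{-4/3}K'$, which can be made arbitrarily close to $K$. ∎

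**COROLLARY 2.5.** *Assume (2.1) and $\liminf_{x\to0}\inf_j\Delta_{t_j}(x)\ge\alpha$. Let $\xi$ be Lipschitz with constant $L$, and let (1.1) hold with $\ell_n=O(n^{-1/3})$.*

(i) *For every $t\in(0,1)$, almost surely*
$$\limsup_n\,(n/\log n)^{1/3}|\hat\xi_n(t)-\xi(t)|\le3^{-1/3}K.$$

(ii) *For every $t\in(0,1)$ with $\log Q_n(t)=o(\log\log n)$, and also for Lebesgue almost every $t$, almost surely*
$$\limsup_n\,(n/\log\log n)^{1/3}|\hat\xi_n(t)-\xi(t)|\le6^{1/3}K.$$

Under the density conditions of Casady and Cryer one may take $\alpha=\inf_jF'_{t_j}(\xi(t_j))$.

**PROOF.** Conditions (A)–(C) hold at every $t$. From $Q_n\le1+n^{1/3}$ we get $\Lambda_n\le(\frac13+o(1))\log n$, which gives (i). The first case of (ii) follows from (2.4).

For the second case, use (2.6) with $a=1$, $m=m_i$, $m^*=m_{i+1}$ and $\Gamma=6\theta^{-2}\log\log m_i$. For each $t$ and all large $i$,

$$P(\mathcal E)\le Q_{m_{i+1}}(t)(\log m_i)^{-1/\theta}.$$

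Since $\int_0^1Q_n(t)\,dt\le3$, the right side is summable for almost every $t$. Conclude as before, letting $\theta\uparrow1$ along a sequence. ∎

The lower bounds use three standard facts. The last is a form of the Feller–Chung lemma.

**LEMMA 2.6.** *In (a) and (b), the $X_j$ are finitely many independent variables with values in $\{p,-q\}$.*

(a) *Suppose that $EX_j\ge\mu>0$ for $j>k$, and let $x>0$. With probability at least $1-k/(4x^2)-e^{-8\mu x}$, all partial sums exceed $-\sum_j(EX_j)^--2x$.*

(b) *Let $\tilde P$ be the product law obtained by raising the mean of $X_j$ by $\gamma_j$. Suppose that, along a sequence of such problems, $|EX_j|+|\gamma_j|\to0$ uniformly over the $j$ with $\gamma_j\ne0$. If $\tilde P(\mathcal E)\to1$, then*
$$\log P(\mathcal E)\ge-(1+o(1))\sum_j\gamma_j^2/(2pq)-1.$$

(c) *If $\mathcal E_1,\dots,\mathcal E_m$ are independent and each $\mathcal E_i'$ is independent of $(\mathcal E_i,\dots,\mathcal E_m)$, then*
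$$P\Big(\bigcup_i(\mathcal E_i\cap\mathcal E_i')\Big)\ge\Big(1-e^{-\sum_iP(\mathcal E_i)}\Big)\min_iP(\mathcal E_i').$$

**PROOF.** For (a), apply Kolmogorov's inequality to the first $k$ variables. For the others $Ee^{-8\mu X_j}\le1$ by Hoeffding's lemma, and the supermartingale inequality applies. For (b), the relative entropy of $\tilde P$ with respect to $P$ is $(1+o(1))\sum\gamma_j^2/(2pq)$, and it is at least $\tilde P(\mathcal E)\log(1/P(\mathcal E))-\log2$. For (c), partition according to the last $\mathcal E_i$ that occurs. ∎

We refer to the change of law in (b) as a *tilt*.

To attain Theorem 2.4 we let a thin stream of observation points climb toward $t$. The nearest left neighbors of $t$ are then continually replaced, and $U_n$ scans moving sums, as in the law of Erdős and Rényi (1970).

**DEFINITION 2.7.** A sequence is *regular at $t$ with density $\beta$* if it avoids $t$, satisfies (C), and also satisfies the reversed inequalities for every $\beta'>\beta$.

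Start with such a *base* sequence. Let $D_n=o(n)$ be a regularly varying sequence of positive index, with $D_0=0$ and increments $0$ or $1$. To *insert a stream of size $D_n$*, use the base points, in order, at the times when $D_n=D_{n-1}$. At every other time $n$, choose a point below $t$ that exceeds all earlier stream points and all base points below $t$ used up to time $2n$. The case of no stream is written $D_n\equiv0$.

**THEOREM 2.8.** *Let the observation points be as in Definition 2.7, and put $A_n=\log(1+n^{-2/3}D_n)$. Suppose that either $D_n\equiv0$ or $A_n/\log\log n$ has a limit in $(0,\infty]$. Assume (2.1), that $\xi'(t)=L>0$, and that the limit in (A) exists and equals $\alpha$. Then $\log Q_n=A_n+O(1)$ and*

$$P\Big\{\limsup_n\,(n/\Lambda_n)^{1/3}(\hat\xi_n(t)-\xi(t))=K\Big\}=1.$$

**PROOF.** Up to time $n$ there are $O(nh+n^{2/3})$ base points within distance $h$ of $t$, so the base contributes $O(1)$ to $Q_n$. The stream contributes at most $n^{-2/3}D_n$. It also contributes at least a fixed multiple of this, since stream points taken after time $n/2$ lie within $O(n^{-1/3})$ of $t$. Hence $\log Q_n=A_n+O(1)$. Condition (C) holds because $D_n=o(n)$, so only the lower bound remains.

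By (2.5), the minimizer defining $\Lambda_n$ tends to some $a\in[0,1]$, and

$$A_n/\Lambda_n\to(1-a)^2,\qquad(\log\log n)/\Lambda_n\to(3a^2-2a^3)/6. \tag{2.8}$$

Here $a=1$ exactly when there is no stream. Fix $0<\tau<1$ and a small $\eta>0$. For $n=n_i=i^i$ put

$$\varepsilon=\tau K(\Lambda_n/n)^{1/3},\quad y=\xi(t)+\varepsilon,\quad\mu=\alpha\varepsilon,\quad\nu=\beta n\varepsilon/L,\quad z_j=L(t_j-t)/\varepsilon.$$

Then $\nu\mu^2=pq\tau^3\Lambda_n\to\infty$. Uniformly for bounded $z_j$,

$$EX_j=-\mu(1-z_j+o(1)),$$

while $EX_j\ge\alpha_1\varepsilon/2$ for $z_j>2$ and large $i$.

Call $j$ *old* if $j\le2n_{i-1}$, and *new* if $2n_{i-1}<j\le2n_i$. Let $J$ be a bounded interval. By regularity, $o(\nu)$ old base points have $z_j\in J$, since the old points are eventually among the first $\eta'n$ for every $\eta'>0$. Up to any time $n'\sim n$, the number of new base points with $z_j\in J$ is therefore $\nu(|J|+o(1))$. Superscripts will indicate that only old, or only new, observations are used.

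*The right side.* Let $n'\sim n$. Tilt the new variables with $t_j>t$ and $j\le n'$ by $\gamma_j=\mu\min((1-z_j)^+,a)$. After the tilt, the negative parts of their means add up to $\nu\mu(\frac12(1-a)^2+o(1))$. By Lemma 2.6(a), the event

$$R_{n'}^{\rm new}\ge-\nu\mu\big(\tfrac12(1-a)^2+\eta\big) \tag{2.9}$$

has tilted probability tending to one. If $a=0$ there is no tilt. If $a>0$, then by (2.8)

$$\frac{\sum\gamma_j^2}{2pq}\sim\frac{\tau^3\Lambda_n}2\int_0^1\min(z,a)^2\,dz\sim\tau^3\log\log n.$$

In both cases (2.9) has probability at least $(\log n)^{-\tau^3-o(1)}$. This holds along every sequence $n'\sim n$, and hence uniformly over any range $n\le n'\le n+o(n)$.

*The left side.* We seek $n'$ in such a range, and $r<t$, for which

$$S_{n'}^{\rm new}[r,t)\ge\nu\mu\big(\tfrac12(1-a)^2+2\eta\big). \tag{2.10}$$

If there is no stream, take $n'=n$ and $r=t-3\eta\varepsilon/L$. The sum has $(3\eta+o(1))\nu$ terms, each with mean at least $-2\mu$. Tilt them by $3\mu$. Since $\Lambda_n\sim6\log\log n$, Chebyshev's inequality and Lemma 2.6(b) show that (2.10) has probability at least $(\log n)^{-81\eta}$ for large $i$.

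If there is a stream, regular variation and $\Lambda_n\to\infty$ provide a range $(n,n+o(n)]$ containing at least $D_n/\Lambda_n$ stream points. Divide these into consecutive batches of size

$$k=\big\lceil\nu\big(\tfrac12(1-a)^2+3\eta\big)\big\rceil=O(n^{2/3}\Lambda_n^{1/3}).$$

By (2.8) there are at least $\exp\{((1-a)^2-o(1))\Lambda_n\}$ batches. At the time $n'$ when a batch is completed, its points are precisely the observation points in some interval $[r,t)$. Their means are $-\mu(1+o(1))$. A tilt by $2\mu$ shows that each batch satisfies (2.10) with probability at least

$$\exp\{-\tau^3((1-a)^2+6\eta+o(1))\Lambda_n\}.$$

The batches are independent, $a<1$ and $\tau<1$. For small $\eta$, therefore, some batch satisfies (2.10) with probability tending to one. Use the first such batch to define $n'$ and $r$.

*Conclusion.* Let $\mathcal E_i$ be the event that (2.10) is achieved and that (2.9) holds at the chosen time. The two sides are independent, so for small $\eta$ and large $i$,

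$$P(\mathcal E_i)\ge(\log n_i)^{-\tau}=(i\log i)^{-\tau}.$$

The $\mathcal E_i$ depend on disjoint sets of observations, and their probabilities have infinite sum.

Let $\mathcal E_i'$ be the event $S^{\rm old}[r,t)+R^{\rm old}>-\eta\nu\mu$. With a stream the first term is zero, and without one $r$ is nonrandom. Thus $\mathcal E_i'$ depends only on old observations, and $P(\mathcal E_i')\to1$ by Lemma 2.6(a). By Lemma 2.6(c), applied from each starting index, $\mathcal E_i\cap\mathcal E_i'$ occurs infinitely often almost surely.

On this intersection $U_{n'}+R_{n'}>0$, so $\hat\xi_{n'}(t)>\xi(t)+\varepsilon$. Since $\Lambda_{n'}/n'\sim\Lambda_n/n$, the upper limit is at least $\tau K$. Let $\tau\uparrow1$. ∎

**EXAMPLE 2.9.** Let $t=\frac13$, and let $Y_j-t_j$ be uniform on $[-p,q]$, so that $\alpha=L=1$. As base take the binary van der Corput sequence. Its first $n$ terms put $n|J|+O(\log n)$ points in each interval $J\subset[0,1]$, so it is regular at $t$ with density $1$. After insertion of any stream, the empirical distribution of the observation points still tends to the uniform distribution, and (1.1) holds with $\ell_n=n^{-1/2}$ and every $\beta<1$. If $D_n\sim n/\log n$, Theorem 2.8 gives

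$$\limsup_n\,(n/\log n)^{1/3}(\hat\xi_n(t)-\xi(t))=(pq/3)^{1/3}\quad\text{a.s.}$$

With no stream, the upper limit under the norming $(n/\log\log n)^{1/3}$ is $(6pq)^{1/3}$. Both numerical factors in Corollary 2.5 are therefore best possible.

If $D_n\sim n^{2/3}(\log n)^\rho$ with $\rho>0$, the iterated logarithm survives, but $6$ is replaced by $\Lambda(\rho,1)$. For instance, $\Lambda(3,1)=12$.

We now allow arbitrary observation points. Let $\varepsilon_n>0$ be nonincreasing with limit zero, and put

$$I_l=\{n:2^{-l-1}<\varepsilon_n\le2^{-l}\},\qquad\kappa_n=\min(N_n[t-\varepsilon_n,t],\,N_n[t,t+\varepsilon_n]).$$

Let $M_n=N_n[t_n,t+\varepsilon_n]$ if $t_n<t$, and $M_n=N_n[t-\varepsilon_n,t_n]$ if $t_n>t$. Consider the condition

$$\sum_l\max_{n\in I_l}\exp(-\varepsilon_n^2\kappa_n)+\sum_{n:\,t_n\ne t}\varepsilon_n^2\exp(-\varepsilon_n^2M_n)<\infty, \tag{2.11}$$

in which empty maxima are zero. The first series involves only the numbers of points near $t$. The second reflects their order of arrival.

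**THEOREM 2.10.** *There are positive constants $c_0,C_0$, depending only on $p,\alpha_1,\alpha_2$, for which the following statements hold.*

(i) *If (2.11) holds, then for every nondecreasing $\xi$ and all distributions satisfying (2.1), almost surely for large $n$,*
$$\xi(t-2\varepsilon_n)-C_0\varepsilon_n\le\hat\xi_n(t)\le\xi(t+2\varepsilon_n)+C_0\varepsilon_n.$$

(ii) *Suppose that the $t_j$ are distinct, that $n\varepsilon_n^2\to\infty$, and that (2.11) fails. Then one of the functions $\max(u-t,0)$ and $\min(u-t,0)$ has the following property: whenever it is the percentile function and (2.1) holds,*
$$\limsup_n|\hat\xi_n(t)-\xi(t)|/\varepsilon_n\ge c_0\quad\text{a.s.}$$

**PROOF.** (i) Take $v=1$ and $\theta=\frac12$ in Lemma 2.1, and put $C_2=\max(2,1/c_1)^{1/2}$. For large $l$ let

$$h=2^{-l},\qquad\mu=C_2h,\qquad y=\xi(t+h)+\mu/\alpha_1.$$

Then $EX_j\le-\mu$ for $t_j\le t+h$, and Lemma 2.2 applies with $w=\mu1_{[t,t+h]}$ and $\phi=h^21_{[t,t+h]}$. Split $I_l$ into the intervals $J_b=\{n\in I_l:b\le h^2N_n[t,t+h]<b+1\}$, $b=0,1,\dots$. The two lemmas and (2.2) give

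$$P\{\hat\xi_n(t)>y\text{ for some }n\in J_b\}\le C_1e^{-b}\Big(1+\mu^2\sum_{n\in J_b,\ t_n<t}e^{-h^2N_n[t_n,t)}\Big).$$

Add over the nonempty $J_b$ and use $\varepsilon_n\le h<2\varepsilon_n$. The total is at most a constant times

$$\max_{n\in I_l}e^{-\varepsilon_n^2\kappa_n}+\sum_{n\in I_l,\ t_n<t}\varepsilon_n^2e^{-\varepsilon_n^2M_n}.$$

This is summable in $l$, which proves (i).

(ii) We first make a combinatorial selection. Fix a large $l_0$, and call $l$ the *scale* of the times in $I_l$. We claim that for arbitrarily large integers $H$, perhaps after interchanging left and right, there is a finite list of at least $e^{H/4}$ times $n_i$ of scale at least $l_0$, with integers $k_i$ and index sets $W_i\subset V_i$, such that:

1. $V_i=\{j\le n_i:t_j\in[r_i,t)\}$ for some $r_i$, and $|V_i|\le2k_i$;
2. $|W_i|=k_i$, and $W_i$ is disjoint from $V_{i'}$ for $i'<i$;
3. $N_{n_i}[t,t+\varepsilon_{n_i}]\le6k_i$;
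4. $\min(H,n_i\varepsilon_{n_i}^2)/6\le k_i\varepsilon_{n_i}^2\le4H$.

Let $\pi_1(H)$ be the number of scales $l\ge l_0$ containing a time with $\varepsilon_n^2\kappa_n\le H$, and let

$$\pi_2(H)=\sup_{l\ge l_0}4^{-l}\,\#\{n\in I_l:t_n\ne t,\ \varepsilon_n^2M_n\le H\}.$$

Both are nondecreasing in $H$ and may be infinite. Since $M_n\ge\kappa_n$, the scales $l\ge l_0$ contribute at most $\sum_{H\ge1}e^{1-H}\pi_1(H)(1+\pi_2(H))$ to (2.11). Their contribution is infinite, so $\max(\pi_1(H),\pi_2(H))\ge e^{H/3}$ for arbitrarily large $H$.

Suppose that $\pi_1(H)\ge e^{H/3}$. From each scale counted, choose a time $n$ with $\varepsilon_n^2\kappa_n\le H$, and put $k=\lfloor\min(H\varepsilon_n^{-2},n)/5\rfloor$. Then property 4 holds and $\kappa_n\le6k$; say $N_n[t,t+\varepsilon_n]\le6k$. If at least $2k$ points lie to the left of $t$, let $V$ index the nearest $2k$ of them. Otherwise $N_n[t-\varepsilon_n,t]\le2k$ and at least $2k$ points lie to the right, so the mirror choice is available.

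Keep the more frequent orientation, and then every $H$th of the remaining scales. For large $H$, at least $e^{H/4}$ scales survive. Since $4^l\le k\le4^{l+1}H$, the successive $k_i$ grow by a factor of at least $3$. Hence $\sum_{i'<i}|V_{i'}|\le k_i$, and $W_i$ can be chosen.

Suppose instead that $\pi_2(H)\ge e^{H/3}$. For some $l\ge l_0$, with $k=4^{l+1}H$, at least $4^{l-1}e^{H/3}$ times $n\in I_l$ have $M_n\le k$ and have $t_n$ on the same side of $t$, say the left. Divide them into consecutive batches of $k$ times. For large $H$ there are at least $e^{H/4}$ batches. Let $n_i$ end the $i$th batch, put $n_0=0$ and $k_i=k$, and let $V_i$ index the $2k$ nearest left neighbors of $t$ at time $n_i$, or all of them if there are fewer.

We check that $V_i$ contains at least $k$ indices greater than $n_{i-1}$. If $|V_i|<2k$, it contains the whole batch. Otherwise, consider a left neighbor that was present at time $n_{i-1}$ but was not then among the $k$ nearest. Every point of the batch was among the $k$ nearest on arrival, and so is closer to $t$. The neighbor in question is therefore not in $V_i$, and at most $k$ members of $V_i$ have index at most $n_{i-1}$. This proves the claim.

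Now let $l_0$ and $H$ tend to infinity through selections with one common orientation, say that of properties 1–4. Take $\xi(u)=\max(u-t,0)$. Choose $0<c_0\le\frac12$ with $250\alpha_2^2c_0^2/(pq)\le\frac15$. For a given $i$ write

$$k=k_i,\qquad\varepsilon=\varepsilon_{n_i},\qquad y=c_0\varepsilon,\qquad\mu=\alpha_2y.$$

Every $X_j$ has mean at least $-\mu$, and those with $t_j>t+\varepsilon$ have mean at least $\alpha_1\varepsilon/2$. By property 4, $k\varepsilon^2\to\infty$ uniformly in $i$. Define

$$\mathcal E_i=\Big\{\sum_{j\in W_i}X_j\ge9k\mu\Big\},\qquad\mathcal E_i'=\Big\{\sum_{j\in V_i\setminus W_i}X_j+R_{n_i}>-9k\mu\Big\}.$$

List first the indices in $V_i\setminus W_i$, and then those $j\le n_i$ with $t_j\ge t$, in increasing order of $t_j$. After at most $7k$ terms, all means are at least $\alpha_1\varepsilon/2$. Lemma 2.6(a), with $x=k\mu$, gives $\min_iP(\mathcal E_i')\to1$.

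The means on $W_i$ lie in $[-\mu,0]$. A tilt by $11\mu$ gives, eventually and for all $i$,

$$\log P(\mathcal E_i)\ge-(1+o(1))\frac{121k\mu^2}{2pq}-1\ge-\frac H5.$$

Thus $\sum_iP(\mathcal E_i)\ge e^{H/20}\to\infty$. Property 2 supplies the independence required in Lemma 2.6(c). With probability tending to one, some $\mathcal E_i\cap\mathcal E_i'$ occurs, and then $\hat\xi_{n_i}(t)>c_0\varepsilon_{n_i}$ by (2.2).

The events that $\hat\xi_n(t)>c_0\varepsilon_n$ at some time of scale at least $l_0$ decrease with $l_0$. Their probabilities tend to one, so each has probability one. ∎

**COROLLARY 2.11.** *Let the $t_j$ be distinct, and let $\varepsilon_n\downarrow0$ with $n\varepsilon_n^2\to\infty$. The following are equivalent.*

(i) *For every nondecreasing Lipschitz $\xi$ and all distributions satisfying (2.1), $\hat\xi_n(t)-\xi(t)=O(\varepsilon_n)$ almost surely.*

(ii) *For some $b>0$, condition (2.11) holds with $b\varepsilon_n$ in place of $\varepsilon_n$.*

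**PROOF.** Theorem 2.10(i) shows that (ii) implies (i). If (ii) fails, one of the two functions in Theorem 2.10(ii) serves for infinitely many integers $b$. For that function, with the errors of Example 2.9, $\limsup_n|\hat\xi_n(t)-\xi(t)|/\varepsilon_n=\infty$ almost surely. ∎

Theorem 2.10(i) also covers coarser versions of (1.1). If $\ell_n\downarrow0$, take $\varepsilon_n=b\max(\ell_n,(\log n/n)^{1/3})$ with $b$ large. Then $\varepsilon_n^2\kappa_n\ge2\log n$ for large $n$, so (2.11) holds. For Lipschitz $\xi$ and $\ell_n=cn^{-1/4}$, the scale checked in Example 2.10 of Casady and Cryer, the error is therefore $O(n^{-1/4})$ almost surely, with no logarithmic factor.

**EXAMPLE 2.12.** In Example 2.9 with $D_n\sim n/\log n$, reverse the order of the stream points within each block $2^i<n\le2^{i+1}$. At every time $2^i$ the set of observation points is unchanged. For large $n$ let $\varepsilon_n=2(\log\log n/n)^{1/3}$. The base points give $\kappa_n\ge n\varepsilon_n/2$, so the first series in (2.11) has terms $O(l^{-4})$.

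The $s$th stream point of a block now has $M_n\ge s+n\varepsilon_n/2$. A base point has $M_n\ge n(|t_n-t|+\varepsilon_n)/2$, and an interval of length $(n\varepsilon_n^2)^{-1}$ contains $O(\varepsilon_n^{-2})$ base points of the block. Summing geometric series, we find that the $i$th block contributes $O(i^{-4})$ to the second series. The error is therefore $O((\log\log n/n)^{1/3})$ almost surely. Reordering alone has removed the logarithm.

## 3. A model with random observation points

Let $T_1,T_2,\dots$ be i.i.d. with law $G$ on $[0,1]$. Given these points, let the $Y_j$ be independent with distribution functions $F_{T_j}$. This is a case of the independent observations regression model of Brunk (1970). Assume that the bounds in (2.1) hold for $\Delta_u$ at every $u\in[0,1]$.

Part (i) below allows $G$ to be singular or to have atoms. Part (ii) is the percentile counterpart of the law of Dümbgen, Wellner and Wolff, which appears here as the uncrowded case of Theorem 2.8.

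**COROLLARY 3.1.** (i) *Put $\psi(h)=\min(G[t-h,t],G[t,t+h])$. Suppose that $\xi$ is Lipschitz, that $\varepsilon_n\downarrow0$, and that $n\varepsilon_n^2\psi(\varepsilon_n)\ge\log\log n$ for large $n$. Then $\hat\xi_n(t)-\xi(t)=O(\varepsilon_n)$ almost surely.*

(ii) *Suppose that $G$ has a density continuous at $t$ with value $\beta>0$, that $\xi'(t)=L>0$, and that $\Delta_u(x)\to\alpha$ as $(u,x)\to(t,0)$. Then, for either sign,*

$$\limsup_n\ \pm\Big(\frac n{\log\log n}\Big)^{1/3}(\hat\xi_n(t)-\xi(t))=\Big(\frac{6pqL}{\beta\alpha^2}\Big)^{1/3}\quad\text{a.s.}$$

**PROOF.** (i) We show that the series (2.11), formed with $4\varepsilon_n$, have finite expectation. For a binomial variable $Z$ and $0\le x\le1$, we have $Ee^{-xZ}\le e^{-xEZ/2}$.

Let $m$ be the first time of a large nonempty scale $l$. Throughout that scale $4\varepsilon_n\ge2\varepsilon_m$, so the $l$th term of the first series has mean at most

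$$2\exp\{-2m\varepsilon_m^2\psi(\varepsilon_m)\}\le2(\log m)^{-2}.$$

This is summable in $l$, because $m\ge\varepsilon_m^{-2}\ge4^l$.

For the second series put $x=16\varepsilon_n^2$ and condition on $T_n$. For large $n$, the event $T_n<t$ contributes to the mean of the $n$th term at most

$$xe^{-(n-1)x\psi(\varepsilon_n)/2}\int_{u<t}e^{-(n-1)xG[u,t)/2}\,G(du)\le\frac2{n-1}(\log n)^{-4}.$$

Here we used $G\{u<t:G[u,t)\le s\}\le s$. The event $T_n>t$ is treated in the same way. Now apply Theorem 2.10(i) conditionally on the observation points.

(ii) Apply Bernstein's inequality to $N_n[t-h,t)$ and $N_n(t,t+h]$ on a fine geometric grid of values $h\in[n^{-1/3},h_0]$. The probability of a fixed relative deviation from the mean at some grid point is $O(e^{-cn^{2/3}}\log n)$ for some $c>0$. By the Borel–Cantelli lemma, monotonicity in $h$ and continuity of the density, the observation points are almost surely regular at $t$ with density $\beta$. Theorem 2.8 with $D_n\equiv0$, and its mirror image, apply conditionally, with $\Lambda_n\sim6\log\log n$. ∎
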